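# From Rate $1/n$ to $1/\sqrt n$: The Price of Unknown Dynamics for Coverage in MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The objectives $U_\rho$ of Gu, Mitra and Javidi measure how well a trajectory covers a Markov decision process (MDP). They range from relative entropy at $\rho=1$ to worst-case coverage as $\rho\to\infty$, and the known convergence rate is $\widetilde O(n^{-1/3})$ for every $\rho$. We show that when the transitions are unknown, each $\rho$ has its own optimal exponent. Consider sparse, rapidly mixing MDPs with $S$ states, $A$ actions, diameter $D$ and uniform weights. For $\rho>1$, the minimax coverage gap after $n$ steps is
$$D^\rho\,(SA/n)^{\rho/(2\rho-1)}$$
up to logarithmic factors. This holds from a burn-in nearly linear in $SA$ until $n\approx(SA)^{2\rho}$, where ordinary $n^{-1/2}$ sampling noise takes over. The lower bound applies to every algorithm, even with two states, and the term disappears when the transitions are known. The matching algorithm plans with the empirical model and a version of $U_\rho$ that has a logarithmic tail.

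## I. Introduction

An agent that explores without rewards is judged by how often it plays each state–action pair. Many criteria are concave functions of these frequencies, including entropy [3] and negative estimation error [4], [5]. Gu, Mitra and Javidi [1] organize such criteria into one family $U_\rho$, a weighted form of the $\alpha$-fair utilities [6]. For known transitions they prove that an episodic Frank–Wolfe method has gap $\widetilde O(n^{-1/3})$, and they propose unknown transitions as an extension. Their follow-up [2] obtains the same rate when both the transitions and the weights must be learned. Neither paper gives a lower bound, and in both the exponent is independent of $\rho$.

Other work suggests two possible answers. For linear objectives, learning the dynamics costs at least $\sqrt{DSA/n}$ [8]. Cheung [7] obtains a square-root rate for smooth Lipschitz concave objectives, a class that does not contain $U_\rho$. On the other hand, curvature can give rate $1/n$, as in strongly convex bandit allocation [9] and entropy- or KL-regularized problems [11]–[13]. Intermediate rates arise in regularized contextual bandits under margin assumptions [10].

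For $\rho>1$, the rate for coverage lies strictly between these two answers. The dynamics can force heavy traffic through a few pairs, and $U_\rho$ is almost flat in those coordinates. The parameter $\rho$ determines how flat it is, and hence the cost of learning which of those pairs to use.

This paper makes three contributions:

- We prove a lower bound of order $D^\rho(SA/n)^{\rho/(2\rho-1)}$, up to powers of $\log S$, for all algorithms (Theorem 1).
- We give an algorithm whose leading term matches it in $n$, $S$, $A$ and $D$ (Theorem 2). The mixing time and the number of successors per pair enter only a lower-order term.
- We show that this leading term is absent when the transitions are known. Relative entropy is therefore the only member of the family for which learning does not change the exponent.

Several ingredients are borrowed. The lower bound hides one better action in a tree, as in [8], and uses the change of measure of [14]. Exploration through a logarithmic barrier, analyzed by induction over doubling episodes, comes from contextual bandits [15], [16]; see [17] for such barriers on occupancy measures. Shortest-path trips to under-sampled pairs come from [18], [19]. Concentrating the model error against one fixed value function follows [20].

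## II. Preliminaries

### A. Controlled Markov Chain Model

There are $S\ge2$ states and $A\ge2$ actions. We write $i=(s,a)$ for a pair, $s(i)$ for its state, $P_i=P(\cdot\mid s,a)$, and $P_iv=\sum_{s'}P_i(s')v(s')$. The class $\mathcal M(D,\tau,\Gamma)$ consists of the kernels with the following properties.

- **Diameter.** Any state can be reached from any other in at most $D$ expected steps under some policy.
- **Mixing.** Under every stationary policy, the $\tau$-step state distributions from any two starting states are within total variation distance $1/2$.
- **Branching.** Every $P_i$ is supported on at most $\Gamma$ states. The value $\Gamma=S$ is allowed.

The mixing condition replaces the reversibility and uniform spectral gap used in [1].

### B. Policies and Occupancy Measures

An algorithm may randomize and use the whole history. It observes a single trajectory, and $\widehat d_n$ is the empirical distribution of its first $n$ pairs. The stationary occupancy measures of a kernel $Q$ form the polytope
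$$\mathcal D(Q)=\Big\{d\ge0:\ \sum_i d_i=1,\ \ \sum_a d_{s,a}=\sum_i d_iQ_i(s)\ \text{ for all } s\Big\}.$$
Each $d\in\mathcal D(Q)$ is stationary for the policy $\pi(a\mid s)\propto d_{s,a}$. We write $d^\pi$ for the stationary occupancy of $\pi$ under the true kernel $P$.

### C. Exploration Objective

Fix $1\le\rho<\infty$ and known weights $\mu_i>0$, normalized to sum to one. The objective of [1] is
$$U_1(d)=\sum_i\mu_i\log d_i,\qquad U_\rho(d)=\sum_i\frac{\mu_i^\rho d_i^{1-\rho}}{1-\rho}\quad(\rho>1).$$
Its $i$th partial derivative is $f_i(d_i)=(\mu_i/d_i)^\rho$. Let $d^\star$ maximize $U_\rho$ on $\mathcal D(P)$. The *coverage gap* is
$$\xi_n=U_\rho(d^\star)-U_\rho(\widehat d_n).$$

The notation $\lesssim$ hides constants that depend only on $\rho$. Products and square roots of vectors are coordinatewise, and $\|\cdot\|$ is the Euclidean norm. The Hellinger distance is $H(p,p')=\|\sqrt p-\sqrt{p'}\|$. Its square is jointly convex and is at most both $\mathrm{KL}(p\|p')$ and $\|p-p'\|_1$.

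## III. Coverage Objectives with a Logarithmic Tail

For $\alpha\ge0$, let $U_{\rho,\alpha}$ be a separable concave function with gradient
$$\big(\nabla U_{\rho,\alpha}(d)\big)_i=\frac{\mu_i}{d_i}\max\Big\{\frac{\mu_i}{d_i},\alpha\Big\}^{\rho-1}.\tag{1}$$
It follows $U_\rho$ until $d_i$ reaches $\mu_i/\alpha$ and is logarithmic afterwards. We take $U_{\rho,0}=U_\rho$. The gradient (1) exceeds $f_i(d_i)$ by an amount in $[0,\alpha^\rho]$.

**Lemma 1.** *Let $Q$ have diameter at most $\kappa-1$, and let $0\le\alpha\le\kappa$. Then $U_{\rho,\alpha}$ has a unique maximizer $x$ on $\mathcal D(Q)$. Its gradient $w$ at $x$ has the form*
$$w_i=\lambda+h(s(i))-Q_ih,\tag{2}$$
*where*
$$0<\lambda\le\kappa^{\rho-1},\qquad 0\le h\le\kappa\lambda,\qquad w_i\le\kappa^\rho,\qquad x_i\ge\mu_i/\kappa.$$
*Moreover, every $d\in\mathcal D(Q)$ satisfies $\langle w,d\rangle=\lambda$ and $\sum_i d_i\operatorname{Var}_{Q_i}(h)\le2\kappa^{2\rho-1}$.*

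*Proof.* The uniform policy has a positive stationary occupancy. The objective is strictly concave and tends to $-\infty$ when a coordinate vanishes. Hence $x$ is unique and positive, and (2) is the Lagrange condition. The flow equations give $\langle w,d\rangle=\lambda$ on $\mathcal D(Q)$, so $\lambda>0$.

Sum (2) along a fastest passage from $s$ to $s'$ and take expectations. This gives $0\le(\kappa-1)\lambda+h(s)-h(s')$. Normalizing $\min h=0$, we obtain $h\le(\kappa-1)\lambda$ and $w_i\le\kappa\lambda$.

Put $t=\max_i\mu_i/x_i$. By (1), $\lambda=\langle w,x\rangle\le\max\{t,\alpha\}^{\rho-1}$. Also $t\max\{t,\alpha\}^{\rho-1}=\max_iw_i\le\kappa\lambda$. Thus $t\le\kappa$ and $\lambda\le\kappa^{\rho-1}$.

Finally, stationarity and (2) give
$$\sum_i d_i\operatorname{Var}_{Q_i}(h)=\sum_i d_i\big(h(s(i))^2-(Q_ih)^2\big)=\sum_i d_i(w_i-\lambda)\big(h(s(i))+Q_ih\big)\le2\kappa\lambda^2.\qquad\blacksquare$$

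From now on, $\lambda$ and $h$ refer to $Q=P$ and $\alpha=0$, and $r=\nabla U_\rho(d^\star)$. Define the Bregman divergences
$$\beta_i(b\mid a)=\int_a^b\big(f_i(a)-f_i(v)\big)\,dv\ \ge0,\qquad B(p)=\sum_i\beta_i(p_i\mid d_i^\star).$$

**Lemma 2.** *Let $P$ have diameter at most $\kappa-1$. For every algorithm, $\xi_n=B(\widehat d_n)-\langle r,\widehat d_n-d^\star\rangle$. With probability at least $1-\delta$,*
$$|\langle r,\widehat d_n-d^\star\rangle|\le\kappa\lambda\left(\frac1n+\sqrt{\frac{\log(2/\delta)}{2n}}\right).$$

*Proof.* The identity follows from the definition of $B$. If $s_t$ and $i_t$ are the state and pair at time $t$, then (2) gives
$$n\langle r,\widehat d_n-d^\star\rangle=h(s_1)-h(s_{n+1})+\sum_{t\le n}\big(h(s_{t+1})-P_{i_t}h\big).$$
Apply the Azuma–Hoeffding inequality to the sum. $\blacksquare$

## IV. Analysis: A Lower Bound for Every $\rho$

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let $\rho\ge1$, $\mu_i=1/(SA)$, $G=\lceil\log_2S\rceil$ and $D\ge12G$, and suppose that*
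$$D^{2\rho-1}SA\ \le\ n\ \le\ (cSA/G^4)^{2\rho}.\tag{3}$$
*For every algorithm, there are a kernel in $\mathcal M(D,4G,2)$ and an initial state such that, with probability at least $1/2$,*
$$\xi_n\ \ge\ \frac cG\left(\frac D{48G}\right)^{\rho}\left(\frac{SA}{n}\right)^{\frac{\rho}{2\rho-1}}.$$

### A. Construction

Set $m=n/(SA)$, $\kappa=D+1$, and
$$p_0=\frac{6G}D,\quad q=\frac1{4G},\quad \varepsilon=2^{-14}m^{-\frac\rho{2\rho-1}},\quad T=\Big\lfloor\frac n{2^{11}G}\Big\rfloor,\quad k=\Big\lceil\frac{2^7T\varepsilon^2}{p_0}\Big\rceil.$$
Condition (3) implies $n\ge G^4/c$, $\varepsilon\le p_0/2\le1/4$, and
$$2^{-28}G^4/c\ \le\ n\varepsilon^2\ \le\ 2^{-28}SA/D.\tag{4}$$
For small enough $c$, it follows that
$$T\ge\frac n{2^{12}G},\qquad 16\le k\le\frac{2^8T\varepsilon^2}{p_0}\le\frac{SA}8.$$
Note also that $p_0\kappa\le7G$.

Arrange the states in two binary trees. The *gate tree*, with root $o$, is the largest perfect binary tree with at most $S/2$ nodes. It has depth $\ell\le G-1$ and at least $S/8$ leaves. The *field tree*, with root $o'$, holds the remaining states in heap order. It has depth at most $G$ and at least $S/4$ leaves.

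Choose $k$ pairs at gate leaves and call them *candidates*. One candidate $c^\star$ is special. The trajectory starts at $o$, and the transitions are as follows.

- In either tree, actions 1 and 2 lead to the corresponding child, if it exists, with probability $1-q$.
- A candidate leads to $o'$ with probability $p_0$. For $c^\star$ this probability is $p_0+\varepsilon$.
- All remaining probability, for every pair, goes to $o$.

Every row has at most two successors and puts mass at least $q$ on $o$. The mixing condition therefore holds with $\tau=4G$. From $o$, the direct route to any state has at most $2G$ steps and succeeds with probability at least $p_0(1-q)^{2G}\ge p_0/2$. Hence the diameter is at most $4G+4G/p_0\le D$.

### B. Proof of Theorem 1

*Step 1: every wrong route contains a costly pair.* Let $\mathcal F$ be the set of pairs at field leaves, so $\mu(\mathcal F)\ge1/4$. By the flow equations, $d^\star(\mathcal F)$ is at most the stationary mass of $o'$, which is at most $2p_0$. Jensen's inequality gives
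$$\lambda=\langle r,d^\star\rangle\ge\mu(\mathcal F)^\rho d^\star(\mathcal F)^{1-\rho}\ge4^{-\rho}(2p_0)^{1-\rho}.$$
Consequently,
$$r_0:=\frac{\lambda\varepsilon}{2p_0}\ge(8p_0)^{-\rho}\varepsilon.\tag{5}$$

Let $i_0,\dots,i_\ell$ be the pairs on the route from $o$ that ends with a given candidate $i_\ell$, and let $p'$ be that candidate's success probability. Telescoping (2) gives
$$\sum_{t=0}^{\ell}(1-q)^t(\lambda-r_{i_t})=(1-q)^\ell p'\big(h(o')-h(o)\big).$$
Thus the average of $r$ along the route, with weights proportional to $(1-q)^t$, equals $\lambda-p'v$ for a number $v$ common to all candidates. This average is positive for $c^\star$, so $v<\lambda/(p_0+\varepsilon)$. For every other candidate, it is therefore at least $\lambda\varepsilon/(p_0+\varepsilon)\ge r_0$.

Choose a pair with $r_i\ge r_0$ on each wrong route, and let $I$ be the set of chosen pairs. We have $|I|\le k$ and $d_i^\star=\mu_ir_i^{-1/\rho}$. Hence (5) yields
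$$2n\,d^\star(I)\le16kp_0m\,\varepsilon^{-1/\rho}\le2^{12}Tm\,\varepsilon^{2-1/\rho}\le T/4.\tag{6}$$

*Step 2: the special candidate is not found in time.* Call a play of a candidate an *attempt*. Stop the history after the $T$th attempt or after $n$ steps, whichever comes first.

Consider the kernel in which no candidate is special. Under it, some candidate is played at most $T/k$ times in expectation in the stopped history. Choose this candidate as $c^\star$, and let $Z$ count its plays. Under the same kernel, $\Pr(Z>T/2)\le2/k\le1/8$.

By the chain rule, the relative entropy between the laws of the stopped history without and with the special candidate is at most
$$\frac Tk\,\mathrm{KL}\big(\mathrm{Ber}(p_0)\,\|\,\mathrm{Ber}(p_0+\varepsilon)\big)\le\frac Tk\cdot\frac{4\varepsilon^2}{p_0}\le\frac1{32}.$$
By Pinsker's inequality, $Z\le T/2$ with probability at least $3/4$ under the actual kernel. By Markov's inequality, with probability at least $7/8$ the stopped history contains at most $16p_0T\le n/(16\kappa)$ successful attempts. Assume that both events occur.

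*Step 3: few attempts and many attempts are both costly.* Suppose first that the $n$ steps contain fewer than $T$ attempts. Each play in $\mathcal F$ requires its own successful attempt, so $\widehat d_n(\mathcal F)\le1/(16\kappa)$. By Lemma 1, $f_i(v)-r_i\ge\kappa^\rho$ whenever $v\le\mu_i/(2\kappa)$. Therefore
$$B(\widehat d_n)\ge\kappa^\rho\Big(\frac{\mu(\mathcal F)}{2\kappa}-\widehat d_n(\mathcal F)\Big)\ge\frac{\kappa^{\rho-1}}{16}\ge\frac{r_0}{16}.$$

Suppose instead that there are at least $T$ attempts. Then at least $T/2$ of them use wrong candidates. Each attempt completes its own traversal of its route, so $n\widehat d_n(I)\ge T/2$. Since $f_i(v)\le r_i/2$ for $v\ge2d_i^\star$, (6) gives
$$B(\widehat d_n)\ge\frac{r_0}2\big(\widehat d_n(I)-2d^\star(I)\big)\ge\frac{r_0T}{8n}\ge\frac{r_0}{2^{15}G}.$$
This last lower bound thus holds in both cases.

*Step 4: the noise is smaller.* With probability at least $7/8$, the linear term in Lemma 2 is at most
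$$\frac{3\kappa\lambda}{\sqrt n}\le\frac{42Gr_0}{\varepsilon\sqrt n}\le\frac{r_0}{2^{16}G}.$$
The last inequality uses (4) with $c$ small. So $\xi_n\ge r_0/(2^{16}G)$ with probability at least $1/2$, and (5) completes the proof. $\blacksquare$

*Remark.* Add a vanishingly small probability of moving along a fixed cycle through all states. Then every stationary policy is ergodic and $\Gamma\le3$. For fixed $n$, the other parameters and the conclusion change arbitrarily little. When $S=2$, all induced chains are also reversible with spectral gap at least $1/5$. The lower bound therefore holds under the structural assumptions of [1].

### C. Special Cases: $\rho=1$, $\rho=2$ and Large $\rho$

At $\rho=1$ the exponent is $1$. At $\rho=2$, the average-coverage objective, it is $2/3$. For example, take $\rho=2$, $S=2$, $D=12$ and $n=(SA)^2$, with $A$ large. Every learning algorithm then has gap $\Omega(n^{-1/3})$ on some instance, whereas Theorem 2 gives $\widetilde O(n^{-1/2})$ when the kernel is known. As $\rho\to\infty$, the exponent decreases to the value $1/2$ of linear objectives.

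The constants in [1] contain the factor $(\mu_{\max}/\underline\eta)^\rho$, where $2\underline\eta$ is a floor on the occupancies. By Lemma 1, our examples admit $\mu_{\max}/\underline\eta=2(D+1)$. Theorem 1 with $S=2$ shows that this factor is necessary in the leading term, up to a constant in its base.

## V. Optimization Algorithm

### A. Model Estimate and Trips

Let $N_i$ be the current number of plays of pair $i$, and let $\widehat P_i$ be the empirical distribution of its successors.

Given quotas $b_i$, the routine $\mathrm{Fill}(b)$ makes *trips* until $N_i\ge b_i$ for all $i$. A trip computes a stationary policy that minimizes, under $\widehat P$, the expected time to play some pair that is below its quota. It follows this policy until such a pair has been played. Only the rows of pairs that already meet their quotas enter the computation.

### B. Algorithm Design

Set $\kappa=2D+1$, $L=\log(8SA(n+1)/\delta)$, and
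$$n_j=2^{j-1}\lceil L/\mu_{\min}\rceil,\qquad m_j=n_j\mu_{\min},\qquad \alpha_j=\kappa\,(L/m_j)^{1/(2\rho-1)}.$$

**Algorithm 1: Log-tailed coverage** (input: $\rho,\mu,D,\Gamma,n,\delta$)

1. Run $\mathrm{Fill}$ with all quotas equal to $16\kappa^2\Gamma L$.
2. For episodes $j=1,2,\dots$:
   - Let $\widehat P^j$ be the current empirical kernel, and compute $x^j=\arg\max_{d\in\mathcal D(\widehat P^j)}U_{\rho,\alpha_j}(d)$.
   - Run the policy $\pi_j(a\mid s)\propto x^j_{s,a}$ for $n_j$ steps.
   - Run $\mathrm{Fill}(n_jx^j/4)$.

The algorithm stops as soon as it has taken $n$ steps. If a planning problem has no finite solution, it acts arbitrarily.

**Theorem 2.** *Let $P\in\mathcal M(D,\tau,\Gamma)$ and $m=n\mu_{\min}$. There is a constant $C_\rho$ such that, if $m\ge C_\rho D^3\tau\Gamma L^4$, then with probability at least $1-\delta$ Algorithm 1 satisfies*
$$\xi_n\le C_\rho\left[D^\rho\Big(\frac Lm\Big)^{\frac\rho{2\rho-1}}+D^\rho\sqrt{\frac Ln}+\frac{D^{2\rho+2}\tau\Gamma L^4}{m}\right].\tag{7}$$
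*If $P$ is known and every $x^j$ is replaced by $d^\star$, then (7) holds without its first term.*

For uniform weights, $m=n/(SA)$. Comparing the three terms gives the following result.

**Corollary 1.** *Let $\rho>1$, $D\ge12G$, $\tau\ge4G$, $\Gamma\ge2$ and $\delta<1/2$, and let the weights be uniform. Suppose that*
$$C_\rho\big(D^{\rho+2}\tau\Gamma L^4\big)^{\frac{2\rho-1}{\rho-1}}SA\ \le\ n\ \le\ (cSA/G^4)^{2\rho}.$$
*Then the smallest gap that can be guaranteed with probability $1-\delta$ throughout $\mathcal M(D,\tau,\Gamma)$ is $D^\rho(SA/n)^{\rho/(2\rho-1)}$, up to a factor $O_\rho(G^{\rho+1}L)$.*

For a fixed MDP and $n\to\infty$, (7) is $\widetilde O(n^{-1/2})$. This order is unavoidable even when $P$ is known. Take two states and uniform weights, and let every action lead to the first state with probability $1/3$. Then $r$ differs between the two states, and the claim follows from $\xi_n\ge-\langle r,\widehat d_n-d^\star\rangle$ and the central limit theorem.

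*Proof outline for Theorem 2.* The trips guarantee that pair $i$ has at least $n_jx_i^{j-1}/8$ samples when episode $j$ begins. Together with mixing, this makes $\mathcal D(\widehat P^j)$ close to $\mathcal D(P)$ in Hellinger distance. That discrepancy enters the gap only through its square and contributes to the last term of (7).

The main error is $e_i=(\widehat P_i^j-P_i)h$. The logarithmic tail bounds $e_i^2$ in terms of the previous episode's gradient at $i$. An induction then shows that this gradient is close to $r$ when averaged under any near-optimal occupancy. The result is $B(x^j)\lesssim\alpha_j^\rho$, plus lower-order terms. The Appendix gives the complete proof.

### C. Design Insight

The exponent has a simple informal explanation. Ignore $D$ and logarithms, and consider a route that is worse than the best one by $\varepsilon$. The optimal occupancy still uses it about $m\varepsilon^{-1/\rho}$ times, since its marginal coverage value stays above $\varepsilon$ until then. Recognizing that the route is worse takes about $\varepsilon^{-2}$ plays. The plays wanted for coverage therefore suffice for learning exactly when $\varepsilon\gtrsim m^{-\rho/(2\rho-1)}$. Theorem 1 hides an advantage just below this threshold, and Algorithm 1 changes the objective only where the gradient falls below it.

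## VI. Conclusions

The parameter $\rho$ determines the statistical cost of coverage as well as its meaning. With unknown transitions, the optimal exponent in the number of samples per pair is $\rho/(2\rho-1)$. Moving from relative entropy toward worst-case coverage gradually removes the benefit of curvature.

Our bounds leave logarithmic gaps. At $\rho=1$ they match only up to factors polynomial in $D$, $\tau$, $\Gamma$ and $L$. We also do not know whether the last term of (7) must depend on $\Gamma$, or whether the mixing assumption can be removed.

## Appendix: Proof of Theorem 2

Throughout, $\kappa=2D+1$, $R=\kappa^\rho$, $\sigma_i^2=\operatorname{Var}_{P_i}(h)$ and $g=\tau\lceil6L\rceil+1$. Under a stationary policy $\pi$, given the history through one pair, the pair $g$ steps later has a law within total variation $e^{-4L}$ of $d^\pi$.

### A. Prerequisites

For vectors $a,b$ and distributions $p,p'$, the Cauchy–Schwarz inequality gives
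$$\sum_i|a_ib_i|\,|p_i-p_i'|\le\big\|a(\sqrt p-\sqrt{p'})\big\|\,\big(\|b\sqrt p\|+\|b\sqrt{p'}\|\big).\tag{8}$$
We also use the method of types [21, Thm. 11.2.1]. If $\widehat\nu$ is the empirical law of $k$ independent draws from a law $\nu$ on $v$ points, then
$$\Pr\big(\mathrm{KL}(\widehat\nu\|\nu)>x\big)\le(k+1)^ve^{-kx}.\tag{9}$$

**Lemma 3.** *For $a,b>0$,*
$$\beta_i(b\mid a)\ge\frac{b\,(f_i(a)-f_i(b))^2}{2\rho\max\{f_i(a),f_i(b)\}}\ge\frac b{2\rho}\Big(\sqrt{f_i(a)}-\sqrt{f_i(b)}\Big)^2,\tag{10}$$
$$\beta_i(b\mid a)+\beta_i(a\mid b)=(f_i(a)-f_i(b))(b-a)\ge f_i(a)\big(\sqrt b-\sqrt a\big)^2.\tag{11}$$
*If $p,p'\ge\mu/(32\kappa)$ coordinatewise, then*
$$B(p)\lesssim B(p')+R\,H^2(p,p').\tag{12}$$

*Proof.* Drop the index $i$. If $b>a$, concavity of the integrand gives $\beta(b\mid a)\ge(b-a)(f(a)-f(b))/2$. Bernoulli's inequality gives $f(a)-f(b)\le\rho f(a)(b-a)/b$, and (10) follows. If $b<a$, the convex function $f-f(a)$ lies above its tangent at $b$, which has slope $-\rho f(b)/b$. The area of the triangle under this tangent is the middle term of (10).

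For (11), put $t=b/a$ and use $(1-t^{-\rho})(t-1)\ge(t-1)^2/t\ge(\sqrt t-1)^2$.

By (10), the derivative of $\sqrt{\beta_i(b\mid d_i^\star)}$ with respect to $\sqrt b$ has absolute value at most $\sqrt{2\rho\max\{r_i,f_i(b)\}}$ for $b\ne d_i^\star$. This is $\lesssim\sqrt R$ when $b\ge\mu_i/(32\kappa)$. Integrating, squaring and summing gives (12). $\blacksquare$

**Lemma 4.** *For a suitable absolute constant $C$, put $\Theta=C\kappa\tau\Gamma L^2/\mu_{\min}$ and $\theta_j^2=\Theta/n_j$. With probability at least $1-3\delta/4$, the following statements hold up to time $n$.*

*(a) Every $\widehat P^j$ has diameter at most $\kappa-1$, and every trip lasts $O(\kappa L)$ steps.*

*(b) At the start of episode $j$, $\ |(\widehat P_i^j-P_i)h|\le\sigma_i\sqrt{2L/N_i}+RL/N_i$ for all $i$.*

*(c) Every point of $\mathcal D(\widehat P^j)$ is within Hellinger distance $\theta_j$ of $\mathcal D(P)$, and conversely.*

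*(d) The empirical distribution $\widehat p$ of the first $t\le n_j$ pairs in the run of $\pi_j$ satisfies $tH^2(\widehat p,x^j)\lesssim\Theta$.*

*Proof.* Attach to each pair an independent sequence of successors, read in order as the pair is played. Apply (9) and Bernstein's inequality to every pair and every sample size up to $n$. Outside an event of probability $3\delta/8$, part (b) holds and, at all times,
$$\mathrm{KL}(\widehat P_i\|P_i)\le2\Gamma L/N_i.\tag{13}$$

*(a)* By Pinsker's inequality, each row that meets the initial quota has total variation error at most $1/(4\kappa)$.

Suppose a stationary policy has expected hitting times $V\le V_0$ under one kernel, and the rows it uses are changed by at most $1/(2V_0)$ in total variation. Then $V$ still decreases by at least $1/2$ per step in expectation. The new expected hitting times are therefore at most $2V_0$.

This bounds the diameter of $\widehat P^j$ by $2D$. Some policy completes a trip in at most $D+1\le\kappa$ expected steps under $P$. The computed policy therefore needs at most $2\kappa$ expected steps under $\widehat P$, and at most $4\kappa$ under $P$, from any state. By repeated use of Markov's inequality, a trip started with such a model exceeds $8\kappa\lceil2L\rceil$ steps with probability at most $e^{-L}$. A union bound over at most $n$ trips costs $\delta/8$.

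*(c)* The quotas and Lemma 1 give, at the start of episode $j\ge2$,
$$N_i\ge n_jx_i^{j-1}/8\ge m_j/(8\kappa).\tag{14}$$
The bound $N_i\ge m_j/(8\kappa)$ also holds for $j=1$, by the initial quotas.

Let $p$ be any stationary occupancy of any policy $\pi$ under $\widehat P^j$. Run $\pi$ for $g$ steps from $p$ under each of the two kernels. By the chain rule, (13) and (14), the relative entropy of the first path law with respect to the second is at most $16g\kappa\Gamma L/m_j$. The final marginal of the first law is $p$. That of the second is within total variation $e^{-4L}$ of $d^\pi$. Since $m_j\le2\max\{n,L\}$, we obtain $H(p,d^\pi)\le\theta_j$. Every point of either polytope arises from some policy, which proves (c).

*(d)* Condition on the history before the run. Discard its first $g$ pairs and split the rest into residue classes modulo $g$. A class of size $k$ can be coupled to an independent sample from $d^{\pi_j}$, with failure probability at most $ke^{-4L}$. By (9), that sample has $kH^2\le5SAL$, except with probability $e^{-4L}$.

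The union bound over all $j$, $t$ and nonempty classes costs at most $2n^3e^{-4L}\le\delta/8$. Joint convexity now gives
$$tH^2(\widehat p,d^{\pi_j})\le2g+5gSAL\lesssim\Theta,$$
because $SA\le1/\mu_{\min}$. Finally, $H(d^{\pi_j},x^j)\le\theta_j$ by the proof of (c). $\blacksquare$

### B. Core of Proof

**Lemma 5.** *On the event of Lemma 4, $B(x^j)\lesssim\omega_j$ for every episode $j$, where $\omega_j=\alpha_j^\rho+R^2\theta_j^2$.*

*Proof.* Let $w^j=\nabla U_{\rho,\alpha_j}(x^j)$ and $z^j=\sqrt{w^j}-\sqrt r$. Define
$$y_j(p)=\|z^j\sqrt p\|,\qquad \chi(p)=\big\|\sqrt r\,(\sqrt p-\sqrt{d^\star})\big\|,\qquad J_j=\sum_i\big(f_i(x_i^j)-r_i\big)(d_i^\star-x_i^j).$$
Lemma 1 gives $w^j,r\le R$. Hence $y_j$ and $\chi$ are $\sqrt R$-Lipschitz in Hellinger distance. Lemma 3 and the bound $0\le w_i^j-f_i(x_i^j)\le\alpha_j^\rho$ give
$$B(x^j)\le J_j,\qquad \chi(x^j)^2\le J_j,\qquad y_j(d^\star)\le\sqrt{2\rho J_j}+\sqrt{\omega_j}.\tag{15}$$

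We show by induction that, for a constant $M\ge2$ depending only on $\rho$,
$$J_j\le M^2\omega_j,\qquad y_j(p)\le3\chi(p)+M\sqrt{\omega_j}\quad\text{for all }p\in\mathcal D(\widehat P^j).\tag{16}$$
The constants hidden below do not depend on $M$.

If $\omega_j\ge R/2$, then (16) follows from $J_j\le2R$ and $y_j\le\sqrt R$. This covers $j=1$, since $m_1\le2L$. Otherwise $j\ge2$ and $\theta_j^2\le1/\kappa$. Write $\omega=\omega_j$, and note that $\omega_{j-1}\le2\omega$ and $\sqrt R\,\theta_j\le\sqrt\omega$. Put
$$u=w^j-r,\qquad e_i=(\widehat P_i^j-P_i)h.$$
In the four steps below, $p$ is any point of $\mathcal D(\widehat P^j)$.

*Step 1: the model error.* By (1), $w_i^{j-1}\ge\alpha_j^{\rho-1}\mu_{\min}/x_i^{j-1}$. Combine this with (14) and the identity $L/m_j=(\alpha_j/\kappa)^{2\rho-1}$ to get
$$\frac L{N_i}\le\frac{8\alpha_j^\rho\,w_i^{j-1}}{\kappa^{2\rho-1}}.$$
Also, $RL/N_i\lesssim\omega$ by (14). With $\bar\sigma=\sigma/\kappa^{\rho-1/2}$, Lemma 4(b) becomes
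$$|e_i|\lesssim\sqrt\omega\,\bar\sigma_i\big(\sqrt{r_i}+|z_i^{j-1}|\big)+\omega.$$
Lemma 1 gives $\bar\sigma_i\le\sqrt\kappa$, and $\|\bar\sigma\sqrt d\|\le\sqrt2$ for $d\in\mathcal D(P)$. By Lemma 4(c), $\|\bar\sigma\sqrt p\|\le3$. Inequality (8), with $b=\bar\sigma$, now yields
$$|\langle e,p-d^\star\rangle|\lesssim\sqrt\omega\,\big(\chi(p)+y_{j-1}(p)+y_{j-1}(d^\star)\big)+\omega.$$
Both $p$ and $d^\star$ are within distance $3\theta_j$ of $\mathcal D(\widehat P^{j-1})$. The induction hypothesis, the Lipschitz bounds and $\chi(d^\star)=0$ therefore give
$$|\langle e,p-d^\star\rangle|\lesssim\sqrt\omega\,\chi(p)+M\omega.\tag{17}$$

*Step 2: the optimality conditions.* By (2), both $\langle w^j,\cdot\rangle$ and $\langle r-e,\cdot\rangle$ are constant on $\mathcal D(\widehat P^j)$. So is their difference $\langle u+e,\cdot\rangle$. Choose $\tilde d\in\mathcal D(\widehat P^j)$ with $H(\tilde d,d^\star)\le\theta_j$. Then $\chi(\tilde d)\le\sqrt\omega$ and
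$$\langle u,p-d^\star\rangle=\langle u,\tilde d-d^\star\rangle+\langle e,\tilde d-p\rangle.$$
Since $|u_i|\le2\sqrt R\,|z_i^j|$, (8) bounds the absolute value of the first term by a constant times $\sqrt\omega\,y_j(d^\star)+\omega$. Applying (17) to both $p$ and $\tilde d$ gives
$$|\langle u,p-d^\star\rangle|\lesssim\sqrt\omega\,\big(\chi(p)+y_j(d^\star)\big)+M\omega.\tag{18}$$

*Step 3: the planned occupancy.* We have $J_j\le\langle u,d^\star-x^j\rangle+\alpha_j^\rho$. Take $p=x^j$ in (18) and use (15). This gives $J_j\lesssim\sqrt{\omega J_j}+M\omega$, and hence
$$J_j\lesssim M\omega,\qquad y_j(d^\star)\lesssim\sqrt{M\omega}.\tag{19}$$

*Step 4: all other occupancies.* Write $u=(z^j)^2+2\sqrt r\,z^j$. By (8),
$$\langle u,p-d^\star\rangle\ge\big(y_j(p)+y_j(d^\star)\big)X,\qquad X:=y_j(p)-y_j(d^\star)-2\chi(p).$$
If $X>0$, the right side is at least $X^2$. In that case (18) and (19) give
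$$X^2\le C'\big(\sqrt\omega\,\chi(p)+M\omega\big)\le\chi(p)^2+C''M\omega.$$
For either sign of $X$, we conclude that $y_j(p)\le3\chi(p)+C'''\sqrt{M\omega}$. These constants depend only on $\rho$. For sufficiently large $M$, this bound and (19) imply (16). The lemma then follows from (15). $\blacksquare$

*Proof of Theorem 2.* Work on the event of Lemma 4.

*Time spent on trips.* Let $\widehat p^j$ be the empirical distribution of the run of $\pi_j$. After a complete run, a pair can be below its quota only if $\widehat p_i^j<x_i^j/4$. In that case $x_i^j/4\le\big(\sqrt{x_i^j}-\sqrt{\widehat p_i^j}\big)^2$. Episode $j$ therefore needs at most
$$SA+n_jH^2(\widehat p^j,x^j)\lesssim\Theta$$
trips. The initial fill needs $O(\kappa\Theta)$ trips, and there are $O(L)$ episodes. The total time $n_0$ spent on trips thus satisfies
$$n_0/n\lesssim\kappa^3\tau\Gamma L^4/m.$$
By the assumption on $m$, we have $n_0\le n/2$ and $n_1<n/2$.

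*A floor on the counts.* Let $t_j$ be the number of steps for which $\pi_j$ is run, and let $K$ be the last episode with $t_K>0$. Then $K\ge2$ and $n/2\le\sum_jt_j<4n_{K-1}$. Episode $K-1$ has met its quotas, so $\widehat d_n\ge\mu/(32\kappa)$.

*Averaging.* Put $\bar x=\sum_jt_jx^j/\sum_jt_j$, so that $\bar x\ge\mu/\kappa$. Joint convexity and Lemma 4(d) give
$$H^2(\widehat d_n,\bar x)\lesssim\frac{L\Theta+n_0}n\lesssim\frac{\kappa^3\tau\Gamma L^4}m.$$
Convexity of $B$ and Lemma 5 give
$$B(\bar x)\lesssim\frac1n\sum_{j\le K}n_j\omega_j\lesssim R\Big(\frac Lm\Big)^{\frac\rho{2\rho-1}}+\frac{R^2\kappa\tau\Gamma L^3}m.$$
For $\rho>1$, the last step sums the geometrically increasing terms $n_j\alpha_j^\rho$, using $n_K\le2n$. For $\rho=1$, these terms contribute $O(RL^2/m)$, which the second term absorbs.

Apply (12) to $\widehat d_n$ and $\bar x$, and then Lemma 2 with failure probability $\delta/4$. This proves (7).

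When $P$ is known and $x^j=d^\star$, we have $d^{\pi_j}=x^j$, so Lemma 4 and the bounds on trips and counts still hold. In that case $B(\bar x)=0$, which removes the first term of (7). $\blacksquare$
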